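# CONTINUOUS MONOTONE MAPPINGS THAT CODERIVATIVES CANNOT RECOGNIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X=\ell_p(J_p)$, where $J_p$ is the James space and $1<p\le 24/23$. On this Asplund space we construct a norm-continuous strictly monotone mapping $f:X\to X^*$ whose graph has the whole of $X^*\times X^{**}$ as its Fréchet normal cone at every point. The mappings $f$ and $-f$ have the same Fréchet and normal coderivatives, so no condition on these coderivatives characterizes the monotonicity of continuous mappings on $X$. For a countably infinite compact space $K$, we show that $C(K)$ carries a norm-continuous monotone mapping whose Fréchet coderivative is nowhere positive semi-definite if and only if $K$ has infinite Cantor–Bendixson height. We also prove that, on every infinite-dimensional reflexive space, these coderivatives do not determine whether a norm-to-weak continuous mapping is submonotone.

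*2010 Mathematics Subject Classification:* 47H05, 49J52, 49J53, 46B10.

*Key words and phrases:* Monotonicity, Submonotonicity, Coderivative, Asplund space, James space.

## 1. Introduction

The monotonicity of a smooth mapping can be read off from its derivative. For a nonsmooth mapping $f:X\to X^*$, the corresponding test at a point $x$ is the positive semi-definiteness of the Fréchet coderivative:

$$\langle u^*,u\rangle\ge0\quad\text{for all }u\in X,\ u^*\in\widehat D^*f(x)(u).\tag{1.1}$$

Poliquin and Rockafellar [16] found a necessary condition of this kind in finite dimensions, and Chieu and Huy [4] carried it over to Hilbert spaces. Chieu and Trang [6, Theorem 3.1] proved that a norm-to-weak* continuous mapping on an Asplund space is monotone if (1.1) holds everywhere. They obtained the converse when $f$ is locally Lipschitz or $X$ is a Hilbert space. The later coderivative criteria for set-valued mappings in [5, 11] are set in Hilbert spaces.

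One may hope to cover all Asplund spaces by modifying the test, for instance by allowing exceptional points, using arguments $u\in X^{**}$, or choosing another inequality. Call a condition on $f$ a *coderivative criterion* if it depends only on the sets $\widehat D^*f(x)(u)$ and $D^*f(x)(u)$ for $x\in X$ and $u\in X^{**}$.

Our first purpose is to show that *on some Asplund spaces no coderivative criterion characterizes the monotonicity of continuous mappings*. On a space with separable bidual, we construct a norm-continuous strictly monotone $f$ such that all these sets equal $X^*$, both for $f$ and for $-f$ (Theorem 3.1).

Nonreflexivity alone does not produce such an example. On $c_0$, every norm-continuous monotone mapping satisfies (1.1) at a dense set of points. Among the spaces $C(K)$ with $K$ countably infinite and compact, we determine exactly those on which such a mapping can violate (1.1) everywhere (Theorem 3.2).

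Chieu and Trang also asked whether submonotonicity can be recognized by coderivatives, and gave a sufficient condition [6, Theorem 4.1]. Our second purpose is to show that *for norm-to-weak continuous mappings the answer is negative on every infinite-dimensional reflexive space*, Hilbert spaces included (Theorem 4.1).

Pathological monotone operators on nonreflexive spaces go back to Gossez [9]. Further constructions are in [1], and counterexamples to the sum conjecture are in [3, 20]. Those works concern ranges, type (D) and maximality. We know of no earlier monotone mapping whose coderivative is full at every point.

Several of our tools have familiar sources. Lemma 3.3 is a version, for well-ordered index sets, of Skorokhod's running-maximum formula [17] and of the monotonicity inequality for hysteresis operators [12]. Its triangular quadratic form also occurs in Gossez's example. The ladders of Definition 3.4 are modeled on the trees behind the Szlenk index [19].

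Section 2 fixes the notation and lists the known facts that we use. Monotonicity is treated in Section 3 and submonotonicity in Section 4.

## 2. Preliminaries

All spaces are real Banach spaces, $\mathbb B_X$ is the closed unit ball of $X$, and $X$ is regarded as a subspace of $X^{**}$. A space with separable dual is Asplund.

We follow [15]. For $\Omega\subset Z$, $z\in\Omega$ and $\varepsilon\ge0$, the set $\widehat N_\varepsilon(z;\Omega)$ consists of all $z^*\in Z^*$ with
$$\limsup_{z'\to z,\ z'\in\Omega}\frac{\langle z^*,z'-z\rangle}{\|z'-z\|}\le\varepsilon .$$
The Fréchet normal cone is $\widehat N=\widehat N_0$. The cone $N(z;\Omega)$ consists of the weak* limits of sequences $z_k^*\in\widehat N_{\varepsilon_k}(z_k;\Omega)$ with $z_k\to z$ in $\Omega$ and $\varepsilon_k\downarrow0$.

For $f:X\to X^*$ and $u\in X^{**}$, the Fréchet coderivative is
$$\widehat D^*f(x)(u)=\{u^*\in X^*\mid (u^*,-u)\in\widehat N((x,f(x));\operatorname{gph}f)\}.$$
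Using $N$ instead gives the normal coderivative $D^*f(x)(u)$, which contains $\widehat D^*f(x)(u)$.

The symbol $\Delta$ denotes the increment from $x$ to $y$. Thus $\Delta x=y-x$ and $\Delta f=f(y)-f(x)$. The notation $o(\cdot)$ refers to $y\to x$ with $x$ fixed. The mapping $f$ is *monotone* if $\langle\Delta f,\Delta x\rangle\ge0$ for all $x,y$. It is *strictly monotone* if this inequality is strict for $y\ne x$.

Let $L_f(x)$ be the set of all $(u^*,u)\in X^*\times X^{**}$ such that
$$\langle u^*,\Delta x\rangle-\langle u,\Delta f\rangle=o(\|\Delta x\|+\|\Delta f\|).$$
This is a norm-closed linear subspace, and $(u^*,u)\in L_f(x)$ implies $u^*\in\widehat D^*f(x)(u)$.

**Lemma 2.1.** *Let $U$ be a subspace of $X^{**}$ with $X^*\times U\subset L_f(x)$. If $g:X\to X^*$ is Fréchet differentiable at $x$ and $\lambda\ne0$, then $X^*\times U\subset L_{g+\lambda f}(x)$.*

*Proof.* Put $F=g+\lambda f$ and $A=\nabla g(x)$. Near $x$ we have $\|\Delta x\|+\|\Delta f\|\le C(\|\Delta x\|+\|\Delta F\|)$ for some constant $C$. Moreover,
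$$\langle u^*,\Delta x\rangle-\langle u,\Delta F\rangle=\langle u^*-A^*u,\Delta x\rangle-\langle\lambda u,\Delta f\rangle+o(\|\Delta x\|).$$
The assertion follows. ∎

We use four known facts.

**(F1)** (Ekeland [7].) Let $\varphi$ be continuous on a complete metric space with metric $\operatorname{dist}$. Suppose that $\varphi(x_0)\le\inf\varphi+1$, and let $r>0$. Then there is $x$ with $\operatorname{dist}(x,x_0)\le r$ and $\varphi(y)\ge\varphi(x)-r^{-1}\operatorname{dist}(x,y)$ for all $y$.

**(F2)** (Hartman–Stampacchia [10].) If $Q\subset\mathbb R^n$ is nonempty, compact and convex and $\Phi:Q\to\mathbb R^n$ is continuous, then some $w\in Q$ satisfies $\langle\Phi(w),w'-w\rangle\ge0$ for all $w'\in Q$.

**(F3)** (See [13, Section 5].) For $1<p<\infty$, the James space $J_p$ consists of the null sequences $\xi$ with
$$\|\xi\|=\sup_{s_1<\dots<s_l}\Big(\sum_{j<l}|\xi(s_j)-\xi(s_{j+1})|^p\Big)^{1/p}<\infty .$$
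The unit vectors form a shrinking basis, and $J_p^{**}=J_p\oplus\mathbb R\mathbf 1$. Here $\mathbf 1$ is the weak* limit of the norm-one vectors $\mathbf 1_{[1,s]}$, so it takes the value $1$ on every coordinate functional.

**(F4)** ([14, 2].) A countably infinite compact Hausdorff space $K$ is homeomorphic to an ordinal interval $[0,\kappa]$ with $\kappa$ countable. It has *infinite height*, meaning that all its derived sets of finite order are nonempty, exactly when $\kappa\ge\omega^\omega$. Otherwise $C(K)$ is isomorphic to $c_0$.

## 3. Coderivative versus Monotonicity

The main results are the following two theorems. We write $\ell_p(J_p)$ for the $\ell_p$-sum of countably many copies of $J_p$. Its dual and bidual are separable.

**Theorem 3.1.** *Let $1<p\le24/23$ and $X=\ell_p(J_p)$. There is a norm-continuous strictly monotone mapping $f:X\to X^*$ such that*
$$\widehat D^*(\pm f)(x)(u)=D^*(\pm f)(x)(u)=X^*\quad\text{for all }x\in X,\ u\in X^{**}.$$
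*Consequently, no coderivative criterion characterizes the monotonicity of norm-continuous mappings from $X$ to $X^*$.*

**Theorem 3.2.** *Let $K$ be a countably infinite compact Hausdorff space and $X=C(K)$. The following properties are equivalent:*

(i) *$K$ has infinite height.*

(ii) *There is a norm-continuous strictly monotone $f:X\to X^*$ such that, for every $x\in X$, one has $\widehat D^*(\pm f)(x)(u)=X^*$ for all $u\in X$ and $D^*(\pm f)(x)(u)=X^*$ for all $u\in X^{**}$.*

(iii) *There is a norm-continuous monotone $f:X\to X^*$ for which (1.1) fails at every point.*

Both examples come from one construction. We build $f$ so that, at every point, $\|\Delta f\|$ is much larger than the increments of countably many convex functions. We also arrange that, for a dense set of vectors $u$, the increments of $\langle u,f\rangle$ are controlled by those of the same convex functions.

A *chain* is a family $(x_\gamma^*)_{\gamma\in\Gamma}$ in $\mathbb B_{X^*}$ indexed by a nonempty countable well-ordered set. We denote it simply by $\Gamma$. Nonempty subsets of $\Gamma$ are again chains. The function
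$$h_\Gamma(x)=\sup_{\gamma\in\Gamma}\langle x_\gamma^*,x\rangle$$
is $1$-Lipschitz and vanishes at $0$.

For $x\in X$ and $m\ge0$, put $z_\gamma=\langle x^*_\gamma,x\rangle$ and $r=h_\Gamma(x)-m$. With the convention $\sup\emptyset=-\infty$, define
$$\mu_\gamma=\Big(\sup_{\beta\le\gamma}z_\beta-r\Big)^+-\Big(\sup_{\beta<\gamma}z_\beta-r\Big)^+\ge0,\qquad G_\Gamma(x,m)=\sum_{\gamma\in\Gamma}\mu_\gamma x_\gamma^* .$$
The next lemma shows that $G_\Gamma(x,m)$ is a continuous substitute for $m\,\partial h_\Gamma(x)$.

**Lemma 3.3.** (a) *For each nonempty initial segment $I$ of $\Gamma$,*
$$\sum_{\gamma\in I}\mu_\gamma=(h_I(x)-h_\Gamma(x)+m)^+ .$$
*In particular, $\sum_{\gamma\in\Gamma}\mu_\gamma=m$ and $\|G_\Gamma(x,m)\|\le m$.*

(b) *$G_\Gamma$ is norm-continuous on $X\times[0,\infty)$.*

(c) *For all $x,x'\in X$ and $m,m'\ge0$,*
$$\langle G_\Gamma(x,m)-G_\Gamma(x',m'),x-x'\rangle\ge(m-m')(h_\Gamma(x)-h_\Gamma(x'))-\tfrac12(m-m')^2 .$$

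*Proof.* (a) The intervals $\{\lambda\in\mathbb R\mid \sup_{\beta<\gamma}z_\beta\le\lambda<\sup_{\beta\le\gamma}z_\beta\}$, $\gamma\in I$, partition $(-\infty,h_I(x))$. Indeed, $\lambda$ lies in the one indexed by the least $\gamma$ with $z_\gamma>\lambda$. The number $\mu_\gamma$ is the length of the part of this interval above $r$.

(b) Let primes indicate the quantities associated with $(x',m')$. Each $\mu'_\gamma$ depends continuously on $(x',m')$, and
$$\sum_\gamma|\mu_\gamma-\mu'_\gamma|=2\sum_\gamma(\mu_\gamma-\mu'_\gamma)^+-(m-m').$$
Since $(\mu_\gamma-\mu'_\gamma)^+\le\mu_\gamma$, dominated convergence shows that this tends to $0$ as $(x',m')\to(x,m)$.

(c) By (a), $z_\gamma\le r+\sum_{\beta\le\gamma}\mu_\beta$, with equality when $\mu_\gamma>0$. The same holds with primes. Writing $\nu=\mu-\mu'$, we obtain
$$\sum_\gamma(z_\gamma-z'_\gamma)\nu_\gamma\ge(r-r')\sum_\gamma\nu_\gamma+\sum_{\beta\le\gamma}\nu_\beta\nu_\gamma .$$
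The last sum equals $\frac12(\sum\nu_\gamma)^2+\frac12\sum\nu_\gamma^2$. Now use $\sum\nu_\gamma=m-m'$ and $r-r'=h_\Gamma(x)-h_\Gamma(x')-(m-m')$. ∎

From now on, $D_k=2^{24k}$ and $N_k=2^{4k+1}$ for $k\ge1$. When $k$ is understood, $[d]\in\{0,\dots,N_k-1\}$ is the remainder of $d$ modulo $N_k$.

**Definition 3.4.** A *system of ladders* for $X$ is a family of chains $\Gamma_{k,d}$, where $k\ge1$ and $1\le d\le D_k$, with the two properties below. The chains are called *rungs*, and those with a given $k$ form the $k$th *ladder*.

(L1) $h_{\Gamma_{k,d}}\le h_{\Gamma_{k,d+1}}$ on $X$ whenever $d<D_k$.

(L2) For each $k$ and $0\le i<N_k$, there is $u_{k,i}\in\mathbb B_{X^{**}}$ that equals $2^{-k}$ on the functionals of every rung $\Gamma_{k,d}$ with $[d]=i$, and vanishes on the functionals of all other rungs of the system.

A vector $u\in X^{**}$ is *tame* if the function $\gamma\mapsto\langle u,x^*_\gamma\rangle$ satisfies two conditions. Each rung splits into finitely many order intervals on which this function is constant. For all but finitely many $k$, it takes a single value on the whole $k$th ladder.

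Tame vectors form a linear subspace of $X^{**}$.

We use the $k$th ladder to build a bounded monotone mapping that detects changes of order $8^{-k}$ in a prescribed function $h_B$. Fix $k$ and any chain $B$. Write $n=2^k$, $D=D_k=n^{24}$, $N=N_k=2n^4$ and $h_d=h_{\Gamma_{k,d}}$, and put
$$\rho=n^{-3},\qquad\eta=n^{-10},\qquad\delta=\eta\rho^2=n^{-16},\qquad\varepsilon=\delta/N,\qquad\theta_d=\rho[d].$$
Since $N\rho=2n$, we have $0\le\theta_d<2n$. Define $t(x)=h_B(x)+n$ and
$$v_d(x)=h_d(x)-\varepsilon d+\eta\big(\theta_dt(x)-\tfrac12\theta_d^2\big),\qquad1\le d\le D .$$

Let $a=(\eta\theta_d)_d\in\mathbb R^D$, and let $|\cdot|$ be the Euclidean norm. Let $m(x)$ be the unique maximizer of
$$v(x)\cdot m-\tfrac\delta2|m|^2-\tfrac12(a\cdot m)^2$$
over the simplex $\{m\in\mathbb R_+^D\mid\sum_d m_d=1\}$. Finally, set
$$\alpha(x)=a\cdot m(x),\qquad c_i(x)=\sum_{[d]=i}m_d(x)\quad(0\le i<N),$$
$$F(x)=\sum_{d=1}^D\delta^{-1}G_{\Gamma_{k,d}}(x,\delta m_d(x))+G_B(x,\alpha(x)).\tag{3.1}$$

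**Lemma 3.5.** (a) *$F$ is norm-continuous and monotone, and $\|F(x)\|\le2$ for all $x$.*

(b) *$|\Delta m|\le\delta^{-1}|\Delta v|$ and $|\Delta\alpha|\le4n^{-5}\max_i|\Delta c_i|$.*

(c) *If $\|x\|,\|y\|\le n$ and $|\Delta h_B|\ge6\rho$, then $\max_i|\Delta c_i|\ge1/6$.*

*Proof.* The optimality condition for $m=m(x)$ is
$$(v-\delta m-\alpha a)\cdot(m'-m)\le0\quad\text{for all }m'\text{ in the simplex}.\tag{3.2}$$
Adding the conditions at $x$ and at $y$ gives
$$\sum_d\Delta m_d\,\Delta h_d+\Delta\alpha\,\Delta h_B=\Delta v\cdot\Delta m\ge\delta|\Delta m|^2+(\Delta\alpha)^2.\tag{3.3}$$
This proves the first estimate in (b). The second follows from $\alpha=\eta\sum_i i\rho\,c_i$, because $\eta\cdot2n\cdot N=4n^{-5}$.

The mapping $m$ is continuous by (b), and $0\le\alpha\le2n\eta\le1$. Hence $F$ is continuous and $\|F\|\le2$ by Lemma 3.3(a),(b). Lemma 3.3(c) and (3.3) yield
$$\langle\Delta F,\Delta x\rangle\ge\sum_d\Delta m_d\,\Delta h_d+\Delta\alpha\,\Delta h_B-\tfrac\delta2|\Delta m|^2-\tfrac12(\Delta\alpha)^2\ge0 .$$
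This proves (a).

For (c), we first show that
$$\|x\|\le n\ \text{ and }\ m_d(x)>0\quad\Longrightarrow\quad|t(x)-\theta_d|<3\rho.\tag{3.4}$$
We omit the argument $x$. Note that $t\in[0,2n]$ and
$$v_d=h_d-\varepsilon d+\tfrac\eta2t^2-\tfrac\eta2(t-\theta_d)^2 .$$

Let $H=\max_d(h_d-\varepsilon d)$ be attained at $d_0$. Comparison with $d=1$ gives $\varepsilon(d_0-1)\le2n$. Therefore
$$d_0+N-1\le4n^{21}+2n^4\le D .$$
Every remainder occurs among $d_0,\dots,d_0+N-1$, so one of these indices, say $e$, satisfies $|t-\theta_e|\le\rho$. By (L1), $h_e-\varepsilon e\ge H-\varepsilon N=H-\delta$. Thus
$$v_e\ge H+\tfrac\eta2t^2-\tfrac32\delta .$$

Suppose that $m_d>0$. By (3.2), $d$ maximizes the coordinates of $v-\delta m-\alpha a$. Since $0\le\alpha a_e\le4n^{-18}\le\delta$, it follows that $v_d\ge v_e-2\delta$. On the other hand, $v_d\le H+\frac\eta2t^2-\frac\eta2(t-\theta_d)^2$. Hence $\eta(t-\theta_d)^2\le7\delta=7\eta\rho^2$, which proves (3.4).

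By (3.4), at most six of the numbers $c_i(x)$ are nonzero. One of them is therefore at least $1/6$, and its index satisfies $|t(x)-i\rho|<3\rho$. If $|\Delta t|=|\Delta h_B|\ge6\rho$, then $|t(y)-i\rho|>3\rho$. Applying (3.4) at $y$ gives $c_i(y)=0$. ∎

**Proposition 3.6.** *Suppose that $X^*$ is separable and that $X$ has a system of ladders. Let $U$ be the norm closure of the tame vectors. Then there is a bounded norm-continuous monotone mapping $f:X\to X^*$ with $X^*\times U\subset L_f(x)$ for every $x\in X$.*

*Proof.* Fix a dense sequence $(y_j^*)$ in $\mathbb B_{X^*}$. Let $\mathcal B$ consist of all nonempty order intervals of all rungs, together with the one-element chains $\{y_j^*\}$. An interval is determined by its least element and the least element above it, if there is one. Hence $\mathcal B$ is countable.

Enumerate $\mathcal B$, and let $B_k$ be its $j$th member whenever $k$ is an odd multiple of $2^{j-1}$. Each $B\in\mathcal B$ then equals $B_k$ for all $k$ in an infinite arithmetic progression.

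Let $F_k$, $m^k$, $\alpha_k$ and $c_{k,i}$ be the objects constructed above from the $k$th ladder and the chain $B_k$. Define
$$f=\sum_{k\ge1}2^{-k}F_k .$$
By Lemma 3.5(a), $f$ is bounded, norm-continuous and monotone. Fix $x\in X$.

*Step 1. The summands do not cancel.* For $y\in X$, put
$$\Lambda=\sup_{k,i}4^{-k}|\Delta c_{k,i}|\le\tfrac14 .$$
By Lemma 3.5(b),
$$2^{-k}|\Delta\alpha_k|\le4\cdot16^{-k}\Lambda.\tag{3.5}$$

By (L2), $u_{k,i}$ takes a constant value $b_j\in[-1,1]$ on the chain $B_j$. Lemma 3.3(a) and (3.1) then give
$$\langle u_{k,i},f\rangle=4^{-k}c_{k,i}+\sum_j2^{-j}b_j\alpha_j .$$
Taking increments and using (3.5), we get $4^{-k}|\Delta c_{k,i}|\le\|\Delta f\|+\frac4{15}\Lambda$. Therefore
$$\Lambda\le2\|\Delta f\|.\tag{3.6}$$

*Step 2. For every $B\in\mathcal B$,*
$$\Delta h_B=o(\|\Delta f\|).\tag{3.7}$$
Let $s$ be the difference of the progression belonging to $B$, and suppose that $\tau=|\Delta h_B|>0$. Take the least $k$ in the progression with $6\cdot8^{-k}\le\tau$.

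Since $\tau\le\|\Delta x\|$, this $k$ is large when $y$ is close to $x$. In particular, $k$ is not the first term of the progression, and $\|x\|,\|y\|\le2^k$. Minimality gives $\tau<6\cdot8^{s-k}$. Lemma 3.5(c) and (3.6) give $4^{-k}/6\le2\|\Delta f\|$. Hence
$$\tau\le6\cdot8^s\,(12\|\Delta f\|)^{3/2}.$$
As $f$ is continuous, (3.7) follows.

Applied to the chains $\{y_j^*\}$, (3.7) shows that $(y_j^*,0)\in L_f(x)$. Thus $X^*\times\{0\}\subset L_f(x)$. Moreover, (3.7) and Lemma 3.5(b) imply that, for each fixed $k$,
$$|\Delta m^k|+|\Delta\alpha_k|=o(\|\Delta f\|).\tag{3.8}$$

*Step 3. If $u$ is tame, then $(0,u)\in L_f(x)$.* The vector $u$ is nonconstant on only finitely many rungs. Hence there is an integer $S$ such that every $B\in\mathcal B$ splits into at most $S$ intervals on which $u$ is constant.

On $B$, the function $\gamma\mapsto\langle u,x_\gamma^*\rangle$ can therefore be written as $\sum_j\lambda_j\mathbf 1_{I_j}$. This sum has at most $S$ terms, $|\lambda_j|\le2\|u\|$, and each $I_j\in\mathcal B$ is an initial segment of $B$. For any function $\sigma:X\to[0,\infty)$, Lemma 3.3(a) now yields
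$$\big|\Delta\langle u,G_B(\cdot,\sigma(\cdot))\rangle\big|\le2\|u\|\sum_j\big(|\Delta h_{I_j}|+|\Delta h_B|+|\Delta\sigma|\big).\tag{3.9}$$
By (3.7)–(3.9), $\langle u,\Delta F_k\rangle=o(\|\Delta f\|)$ for each fixed $k$.

For all large $k$, $u$ is constant on the $k$th ladder. Since $\sum_dm_d^k=1$, the sum over $d$ in (3.1) then contributes only a constant to $\langle u,F_k\rangle$. For these $k$, estimates (3.9), (3.5) and (3.6) give
$$2^{-k}|\langle u,\Delta F_k\rangle|\le2S\|u\|\big(2^{1-k}\|\Delta x\|+8\cdot16^{-k}\|\Delta f\|\big).$$
After division by $\|\Delta x\|+\|\Delta f\|$, these bounds are summable uniformly in $y$. By dominated convergence,
$$\langle u,\Delta f\rangle=o(\|\Delta x\|+\|\Delta f\|).$$

Since $L_f(x)$ is a closed linear subspace, Steps 2 and 3 prove the proposition. ∎

**Remark 3.7.** The bounded linear operator $Ax=\sum_j2^{-j}\langle y_j^*,x\rangle y_j^*$ is strictly monotone. Thus $f+A$ is norm-continuous and strictly monotone. By Lemma 2.1, $X^*\times U\subset L_{\pm(f+A)}(x)$ for every $x$.

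*Proof of Theorem 3.1.* Label the copies of $J_p$ by the pairs $(k,i)$ with $k\ge1$ and $0\le i<N_k$, and write $x=(x_{k,i})$. Let $\Gamma_{k,d}$ be indexed by the $d$-tuples $\gamma=(s_1<\dots<s_d)$ of positive integers, well-ordered lexicographically. With the conventions $s_{d+1}=\infty$ and $\xi(\infty)=0$, put
$$\langle x_\gamma^*,x\rangle=2^{-k}\sum_{j=1}^d\big(x_{k,[j]}(s_j)-x_{k,[j]}(s_{j+1})\big).$$

The intervals $[s_j,s_{j+1}]$ do not overlap. Hence the $p$th powers of the absolute values of the $d$ differences have sum at most $\sum_i\|x_{k,i}\|^p\le\|x\|^p$. The exponent $q$ conjugate to $p$ is at least $24$, so Hölder's inequality gives
$$\|x^*_\gamma\|\le2^{-k}D_k^{1/q}\le1 .$$

Appending an integer $s>s_d$ to $\gamma$ changes $\langle x_\gamma^*,x\rangle$ by
$$2^{-k}\big(x_{k,[d+1]}(s)-x_{k,[d]}(s)\big),$$
which tends to $0$ as $s\to\infty$. This proves (L1).

Let $u_{k,i}\in X^{**}=\ell_p(J_p^{**})$ be the vector $\mathbf 1$ placed in the copy $(k,i)$. It vanishes on all ladders except the $k$th. On $\Gamma_{k,d}$ it annihilates the differences with $j<d$. Its value there is $2^{-k}$ if $[d]=i$ and $0$ otherwise. This proves (L2) and shows that $u_{k,i}$ is tame.

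The $s$th unit vector of the copy $(k,i)$ is tame as well. It vanishes on all ladders except the $k$th, and its value on $x_\gamma^*$, for $\gamma\in\Gamma_{k,d}$, depends only on $\gamma\cap[1,s]$. This intersection has finitely many possible values. The tuples with a given intersection form an interval in the lexicographic order.

By (F3), these vectors span a dense subspace of $X^{**}$. Hence $U=X^{**}$, and Proposition 3.6 and Remark 3.7 provide the required mapping $f$. Since $f$ is monotone and $-f$ is not, the last assertion follows. ∎

For Theorem 3.2 we need a positive result on $c_0$. It rests on the additivity of the $\ell_1$-norm over disjoint supports, an instance of the Lipschitz weak* Kadec–Klee property of [8].

**Proposition 3.8.** *If $X$ is isomorphic to $c_0$ and $f:X\to X^*$ is norm-continuous and monotone, then (1.1) holds at a dense set of points.*

*Proof.* Let $T:c_0\to X$ be an isomorphism. Condition (1.1) for $f$ at $Tx$ is equivalent to (1.1) for $T^*fT$ at $x$. We may therefore assume that $X=c_0$. Let $P_n$ be the projection onto the first $n$ coordinates, both in $c_0$ and in $\ell_1$.

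Fix $x_0$, and let $r>0$ be so small that $\|f(y)\|\le\|f(x_0)\|+1$ on $x_0+2r\mathbb B_X$. Applying (F1) to $-\|f(\cdot)\|$ on this ball, we find $x$ with $\|x-x_0\|\le r$ and
$$\|f(y)\|\le\|f(x)\|+r^{-1}\|y-x\|\quad\text{whenever }\|y-x\|\le r.\tag{3.10}$$
It suffices to prove (1.1) at $x$. If it fails, then by homogeneity there are $u\in X$ and $u^*\in\widehat D^*f(x)(u)$ with $\langle u^*,u\rangle=-1$.

Put $R=\|u\|+1$ and $M=2\|f(x)\|+1+r\|u^*\|$. Given $0<t<r/(2R)$, choose $n$ with
$$M\|u-P_nu\|\le t,\qquad\|f(x)-P_nf(x)\|\le t .$$
For $w$ in the cube $Q=Rt\,P_n\mathbb B_X$, set
$$y=x-tu+w,\qquad z^*=f(y)-f(x)-tu^* .$$
Then $\|\Delta x\|\le2Rt\le r$ and $\|z^*\|\le M$.

By (F2), we can choose $w\in Q$ such that
$$\langle z^*,w\rangle=\min_{w'\in Q}\langle z^*,w'\rangle=-Rt\|P_nz^*\| .$$
Monotonicity gives $\langle z^*+tu^*,w-tu\rangle\ge0$. Expanding and dividing by $t$, we obtain
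$$R\|P_nz^*\|\le\langle u^*,w\rangle-\langle z^*,u\rangle+t.\tag{3.11}$$
Consequently,
$$\langle u^*,\Delta x\rangle-\langle\Delta f,u\rangle=\langle u^*,w\rangle-\langle z^*,u\rangle+2t\ge t.\tag{3.12}$$

It remains to estimate $\|\Delta f\|$. Since $|\langle z^*,u\rangle|\le\|u\|\,\|P_nz^*\|+t$, inequality (3.11) implies $\|P_nz^*\|\le(R\|u^*\|+2)t$. Thus $\|P_n\Delta f\|\le Ct$, where $C=(R+1)\|u^*\|+2$. By (3.10),
$$\begin{aligned}\|f(y)-P_nf(y)\|&=\|f(y)\|-\|P_nf(y)\|\\&\le\|f(x)\|+2Rt/r-\|P_nf(x)\|+Ct\le(1+2R/r+C)t .\end{aligned}$$
Hence $\|\Delta x\|+\|\Delta f\|=O(t)$ as $t\downarrow0$. Together with (3.12), this contradicts $u^*\in\widehat D^*f(x)(u)$. ∎

*Proof of Theorem 3.2.* The implication (ii) ⇒ (iii) is immediate. The implication (iii) ⇒ (i) follows from (F4) and Proposition 3.8.

Assume (i), so that $K=[0,\kappa]$ with $\kappa\ge\omega^\omega$. Then $X^*=\ell_1(K)$ is separable and $X^{**}=\ell_\infty(K)$. The *rank* of a positive ordinal is the smallest exponent in its Cantor normal form. Put $D_0=0$ and
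$$K_k=(\omega^{D_{k-1}},\omega^{D_k}],\qquad\Gamma_{k,d}=\{\gamma\in K_k\mid\operatorname{rank}\gamma=D_k-d\}.$$
Give $\Gamma_{k,d}$ its natural order, and let $x_\gamma^*$ be evaluation at $\gamma$.

The set $K_k$ is open and contains a point of rank $D_k$. Every point of rank $j+1$ is a limit of points of rank $j$. Hence all rungs are nonempty, and $\Gamma_{k,d}$ lies in the closure of $\Gamma_{k,d+1}$. This proves (L1). The rungs are pairwise disjoint, so (L2) holds with $u_{k,i}$ equal to $2^{-k}$ times the indicator of $\bigcup_{[d]=i}\Gamma_{k,d}$.

The indicators $\mathbf 1_{[0,\beta]}$, $\beta\in K$, are continuous. They are tame, since each is nonconstant on at most one $K_k$ and restricts to the indicator of an initial segment on every rung. By the Stone–Weierstrass theorem they span a dense subspace of $X$. Thus $X\subset U$.

Proposition 3.6 and Remark 3.7 now give the assertion about Fréchet coderivatives. Since $X^*$ is separable, Goldstine's theorem shows that each $u\in X^{**}$ is the weak* limit of a sequence in $X$. This gives the assertion about normal coderivatives. ∎

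**Corollary 3.9.** *Let $X$ be as in Theorem 3.1. Every Fréchet differentiable mapping $g:X\to X^*$ is a uniform limit of norm-continuous mappings $g_j$ such that $\widehat D^*g_j(x)(u)=X^*$ for all $x\in X$ and $u\in X^{**}$. If $g$ is monotone, the $g_j$ can be taken monotone.*

*Proof.* Take $g_j=g+f/j$, where $f$ is the bounded mapping from Proposition 3.6, and apply Lemma 2.1. ∎

**Remark 3.10.** The obstruction is specific to derivatives defined through normals to the graph. The proof of [6, Theorem 3.1] uses only Fréchet subgradients $u^*$ of the scalar functions $\langle f(\cdot),u\rangle$. For monotone $f$, testing these in the direction $-u$ gives $\langle u^*,u\rangle\ge0$. The scalarized subdifferentials therefore still characterize the monotonicity of norm-to-weak* continuous mappings on Asplund spaces.

The bound $24/23$ comes from our estimates, and we do not claim that it is optimal. We also leave open whether some modified coderivative criterion characterizes monotonicity on $c_0$.

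## 4. Coderivative versus Submonotonicity

A mapping $f:X\to X^*$ is *submonotone* at $x_0$ (see [6, 18]) if, for each $\varepsilon>0$, the inequality $\langle\Delta f,\Delta x\rangle\ge-\varepsilon\|\Delta x\|$ holds for all $x,y$ in some neighborhood of $x_0$.

A norm-continuous mapping is submonotone everywhere. For the norm-to-weak* continuous mappings considered in [6], the recognition problem thus arises only in infinite dimensions. The next theorem settles it for reflexive spaces, using a lacunary series of Weierstrass type.

**Theorem 4.1.** *Let $X$ be an infinite-dimensional reflexive Banach space. There are a closed subspace $W\subset X^*$ and bounded mappings $f,g:X\to X^*$ with the following properties:*

(i) *$f$ is norm-continuous, and hence submonotone at every point.*

(ii) *$g$ is norm-to-weak continuous and is not submonotone at $0$.*

(iii) *For all $x,u\in X$,*
$$\widehat D^*f(x)(u)=D^*f(x)(u)=\widehat D^*g(x)(u)=D^*g(x)(u)=W.$$

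*Consequently, no coderivative criterion characterizes the submonotonicity of norm-to-weak continuous mappings from $X$ to $X^*$.*

*Proof.* Let $(x_n^*)$ be a normalized basic sequence in $X^*$, let $W$ be its closed span, and put $t_n=\langle x_n^*,\cdot\rangle$. By the Hahn–Banach theorem and reflexivity, there are vectors $v_n\in X$ with $t_m(v_n)=\delta_{mn}$ and $M=\sup_n\|v_n\|<\infty$.

List the functions
$$2^{-j-k}\cos(4^kt_j),\qquad2^{-j-k}\sin(4^kt_j)\qquad(j,k\ge1)$$
as $\varphi_1,\varphi_2,\dots$. Choose Lipschitz functions $\beta_n:\mathbb R\to[0,1]$ with pairwise disjoint supports and $\beta_n(1/n)=1$. Define
$$f(x)=\sum_n\varphi_n(x)\,x_{2n}^*,\qquad g(x)=f(x)-\sum_n\beta_n(t_1(x))\sin\big(n\,t_{2n+1}(x)\big)\,x_{2n+1}^* .$$

The series for $f$ converges uniformly, which gives (i).

The second series has at most one nonzero term at each point. Thus $g$ is bounded, takes values in $W$, and has continuous coordinates $\langle g(\cdot),v_n\rangle$. Since $W$ is reflexive, $g$ is norm-to-weak continuous. The points $a_n=v_1/n$ and $b_n=a_n+v_{2n+1}/n$ tend to $0$ and satisfy
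$$\langle g(b_n)-g(a_n),b_n-a_n\rangle=-\frac{\sin1}n\le-\frac{\sin1}M\|b_n-a_n\| .$$
This proves (ii).

Let $F$ be either $f$ or $g$, and fix $x$ and $j$. If $\tau=|\Delta t_j|\in(0,1/4]$, choose $k\ge1$ with $1/4<4^k\tau\le1$. The point $(\cos(4^kt_j),\sin(4^kt_j))$ then moves by at least $2\sin(1/8)$, so one of its coordinates changes by at least $1/6$. Since $2^{-k}\ge\sqrt\tau$, we get
$$M\|\Delta F\|\ge2^{-j}\sqrt\tau/6 .$$
Therefore $\Delta t_j=o(\|\Delta F\|)$, and so $(x_j^*,0)\in L_F(x)$.

Each coordinate $\langle F(\cdot),v_n\rangle$ is a Lipschitz function of at most two of the $t_j$. Hence $(0,v_n)\in L_F(x)$. Clearly also $(0,z)\in L_F(x)$ for every $z$ in the annihilator $W_\perp\subset X$.

The vectors $v_n$ and the subspace $W_\perp$ span a dense subspace of $X$. Indeed, a functional vanishing on $W_\perp$ lies in $W$, and an element of $W$ vanishing on all $v_n$ is zero. It follows that $W\times X\subset L_F(x)$, so $W\subset\widehat D^*F(x)(u)$ for all $u$.

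Conversely, $F$ is invariant under translation by elements of $W_\perp$. Every $\varepsilon$-normal $(u^*,-u)$ to its graph, at any point, therefore satisfies $|\langle u^*,z\rangle|\le\varepsilon\|z\|$ for $z\in W_\perp$. Passing to weak limits with $\varepsilon\downarrow0$ gives $D^*F(x)(u)\subset(W_\perp)^\perp=W$. This proves (iii). ∎
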